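# Reducibility of deterministic replica-exchange molecular dynamics: a short proof, and the limits of non-ergodicity

Claude

*Autonomous unpublished manuscript*

We reconsider the theorem of Cooke and Schmidler [J. Chem. Phys. **129**, 164112 (2008)] that replica-exchange molecular dynamics (REMD) with a Nosé–Hoover or Nosé–Poincaré thermostat is not ergodic when the potential is unbounded. The statement has two readings. The first is that from every initial state some set of positive Boltzmann measure is never reached. We prove this in four sentences, for every potential with a Boltzmann measure and every deterministic thermostat, and the missed set has measure one. The second reading is non-ergodicity in the measure-theoretic sense. We give an equally short proof of it for potentials with a continuous Euclidean symmetry, but it is false in general. For a smooth potential bounded below, the exact Nosé–Hoover flow, and swaps of whole extended states among at least two distinct temperatures, we give a necessary and sufficient condition for ergodicity, valid for all but countably many swap intervals. The harmonic oscillator satisfies this condition.

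## I. INTRODUCTION

Replica-exchange molecular dynamics [1] simulates several copies of a system at different temperatures and occasionally lets two copies trade states. It descends from parallel tempering [2], but each copy is usually driven by a deterministic thermostat, such as those of Nosé and Hoover [3,4] or of Bond, Leimkuhler, and Laird [5]. The swaps are then the only source of randomness, and one may ask whether they suffice to sample the Boltzmann ensemble.

Cooke and Schmidler [6], hereafter CS, answered in the negative. Their main results, CS Theorems 5.2 and 5.5, state that Nosé–Hoover REMD with an unbounded potential, and Nosé–Poincaré REMD with an unbounded positive potential, are not ergodic. Their proofs, the only ones we know of, seek energy barriers that no replica can cross.

CS describe their aim as finding, for any initial state, a set of positive measure that no trajectory reaches. Their formal definition of ergodicity, however, is the measure-theoretic one. These two readings of the theorem are not equivalent, and we treat both.

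1. The first reading holds at full strength. It follows by counting trajectories, with no energy estimate and no assumption that the potential is unbounded (Theorem 4.1).
2. The second reading holds for potentials with a continuous Euclidean symmetry (Theorem 4.2).
3. In the second reading CS Theorem 5.2 is false, so no proof at full strength exists. With the exact flow and the swap rule of Sec. II, two harmonic oscillators at different temperatures are ergodic for all but countably many swap intervals (Corollary 7.1). The same example refutes this reading of CS Theorem 5.5 if the Nosé–Poincaré reference energy is reset after each swap.

The ingredients have precedents. The counting argument is a standard observation about Markov chains with finitely many moves. Momentum conservation is a known obstruction for a single thermostatted system [7–9], and Theorem 4.2 only adds that it survives swaps. The counterexample uses Lie brackets in the manner of work on randomly switched flows [10,11] and on Nosé–Hoover dynamics with a noisy thermostat variable [12,13], together with an argument of Pugh and Shub [14]. We are not aware of an earlier ergodicity proof for REMD with a deterministic thermostat.

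Sections II and III fix the algorithm and the definitions. Section IV contains the two short proofs and is independent of what follows. Section V examines the original argument, and Secs. VI and VII give the ergodicity criterion and examples.

## II. REPLICA EXCHANGE WITH DETERMINISTIC THERMOSTATS

We use mass-weighted coordinates $(q,p)\in\mathbb R^n\times\mathbb R^n$ and set $k_B=1$. The temperatures are $T_1,\dots,T_k$. At each of them we assume that the Boltzmann measure

$$\nu_T(dq\,dp)\propto e^{-(U(q)+|p|^2/2)/T}\,dq\,dp$$

can be normalized. One *round* of REMD has two steps.

1. Advance every replica for a fixed time $\tau>0$ at its own temperature. The rule is deterministic: either the flow of a differential equation or finitely many steps of an integrator.
2. Choose $(i,j)$ uniformly from the $k^2$ ordered pairs, and exchange the states of replicas $i$ and $j$ with the Metropolis probability.

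This is the kernel of CS Sec. III A. In particular, $i=j$ is allowed.

### A. Nosé–Hoover dynamics

The state of a replica is $x=(q,p,\zeta)$, and

$$\dot q=p,\qquad \dot p=-\nabla U(q)-\zeta p,\qquad \dot\zeta=(|p|^2-nT)/Q, \tag{1}$$

where $Q>0$ is common to all replicas. (The square is omitted in CS Eq. (7).) Write $V_T$ for this vector field and $E=U+|p|^2/2+Q\zeta^2/2$ for the extended energy. Direct differentiation gives

$$\dot E=-nT\zeta,\qquad \operatorname{div}V_T=-n\zeta. \tag{2}$$

Suppose $U$ is smooth and bounded below. The first identity gives $|\dot E|\le nT\sqrt{2(E-\inf U)/Q}$. Hence $E$, $p$, $\zeta$ and then $q$ stay bounded on bounded time intervals, and the flow is complete. The two identities together give $\operatorname{div}(e^{-E/T}V_T)=0$. The flow therefore preserves the probability measure $\pi_T\propto e^{-E/T}dx$, whose $(q,p)$ marginal is $\nu_T$ [4].

Let $\Phi_t$ be the joint flow of the $k$ replicas, and let $\pi=\pi_{T_1}\otimes\dots\otimes\pi_{T_k}$. As in the proof of CS Theorem 5.2, the swap $\sigma_{ij}$ exchanges whole states, including $\zeta$. It is accepted with probability

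$$\min\{1,\ \pi(\sigma_{ij}\mathbf x)/\pi(\mathbf x)\}>0, \tag{3}$$

where $\pi(\mathbf x)$ denotes the density at $\mathbf x=(x_1,\dots,x_k)$. Both steps of a round preserve $\pi$.

### B. Nosé–Poincaré dynamics

This is the Hamiltonian flow of $s(H_N-H_0)$, where

$$H_N=U(q)+\frac{|\tilde p|^2}{2s^2}+\frac{p_s^2}{2Q}+nT\ln s$$

and the reference energy $H_0$ is the initial value of $H_N$ [5]. On $H_N=H_0$ the equations are

$$\dot q=\tilde p/s,\qquad \dot{\tilde p}=-s\nabla U,\qquad \dot s=sp_s/Q,\qquad \dot p_s=|\tilde p|^2/s^2-nT. \tag{4}$$

The physical variables $q$, $p=\tilde p/s$ and $\zeta=p_s/Q$ then satisfy Eq. (1).

CS do not say what happens to $H_0$ at a swap. The results of Sec. IV hold for any deterministic convention. By the *reset convention* we mean that swaps are accepted according to Eq. (3), and that $H_0$ is then reset to the current value of $H_N$. Under this convention the physical variables perform exactly the Nosé–Hoover REMD described above.

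## III. IRREDUCIBILITY AND ERGODICITY

We call REMD *irreducible* if, from every initial state, the replica at each temperature $T_i$ has positive probability of entering any given set $B$ with $\nu_{T_i}(B)>0$. This is what irreducibility in the sense of Markov chain theory [15] requires of the phase-space variables. It is the property that CS set out to disprove in the sentence preceding their Theorem 5.2.

A measurable set $A$ of joint states is *absorbing* if, from almost every point of $A$, a round ends in $A$ with probability one. We call REMD *ergodic* if it preserves $\pi$ and every absorbing set has measure $0$ or $1$. This is the formal definition of CS Sec. III, written for a Markov kernel.

For an ergodic chain, Birkhoff's theorem states the following [16]. For each $f\in L^1(\pi)$ and $\pi$-almost every initial state, the average of $f$ over the first $m$ rounds converges almost surely to $\int f\,d\pi$.

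The difference between the two notions is the order of quantifiers. To disprove irreducibility one may choose the missed set after seeing the initial state. To disprove ergodicity one needs a single set that works for a positive measure of initial states. An irrational rotation of the circle, for example, is ergodic and not irreducible.

## IV. TWO FAILURES OF DETERMINISTIC REMD

### A. REMD is never irreducible

**Theorem 4.1:** *Consider REMD with any deterministic thermostat, in particular Nosé–Hoover or Nosé–Poincaré, solved exactly or numerically. For every potential and every initial state there is a set $B$, with $\nu_{T_i}(B)=1$ for all $i$, that no replica ever enters.*

*Proof:* A round has at most $k^2$ outcomes, so only countably many states can occur at the end of a round. During a round each replica passes through finitely many points or along a $C^1$ arc. The attainable values of $(q,p)$ therefore lie in a countable union of points and $C^1$ arcs, which is Lebesgue-null in dimension $2n\ge2$. Let $B$ be its complement. □

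This proves CS Theorems 5.2 and 5.5 in the first reading. The observable $\mathbf 1_B$ has time average $0$ and ensemble average $1$. From a fixed initial state, the law of each replica stays at total variation distance $1$ from its Boltzmann measure at all times.

### B. REMD with a continuous symmetry is not ergodic

The set $B$ above depends on the initial state. A symmetry of the potential provides one that does not. Consider thermostats of the form

$$\dot q=\alpha p,\qquad \dot p=-\beta\nabla U-\gamma p, \tag{5}$$

where the scalars $\alpha,\beta,\gamma$ are piecewise continuous along each trajectory and may depend on the whole state. This includes Nosé–Hoover dynamics and its chain variant. It also includes Nosé–Poincaré dynamics, with $\tilde p$ in place of $p$. With piecewise constant coefficients it covers any integrator that updates $(q,p)$ by drifts, kicks and positive rescalings of $p$, such as leap-frog with Berendsen coupling.

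**Theorem 4.2:** *Suppose $\xi\cdot\nabla U=0$ for a nonzero vector field $\xi(q)=\Omega q+b$, with $\Omega$ skew-symmetric. Then REMD with any thermostat of the form (5) has an absorbing set of Boltzmann measure $2^{-k}$, and so is not ergodic.*

*Proof:* The momentum $J=p\cdot\xi(q)$ satisfies

$$\dot J=-\beta\,\xi\cdot\nabla U-\gamma J+\alpha\,p\cdot\Omega p=-\gamma J.$$

Its sign is therefore constant between swaps, and a swap only permutes the $k$ signs. Hence the set where $J>0$ in every replica is absorbing. Since $J$ is odd in $p$ and nonzero almost everywhere, $\nu_T(J>0)=1/2$ for each $T$, and this set has measure $2^{-k}$. □

Both proofs remain valid if swaps rescale the momenta by fixed positive factors, as in Refs. [1,17]. They also apply in a periodic box, with $\Omega=0$. Theorem 4.2 thus covers every translation-invariant force field with periodic boundary conditions. It says nothing about simulations restricted in advance to $J=0$.

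## V. THE ENERGY ARGUMENT

The proofs of CS Lemma 5.1 and Theorem 5.2 rest on the assertion that Nosé–Hoover dynamics conserves $E$. By Eq. (2), it does not. The change in $E$ exactly compensates the change in phase-space volume, which is why $\pi_T$ is invariant, contrary to CS Sec. V B 1.

In the Nosé–Poincaré case $H_N$ is conserved between swaps. However, exchanging replicas $i$ and $j$ changes the sum of their values of $H_N$ by

$$n(T_i-T_j)(\ln s_j-\ln s_i).$$

The proof of CS Theorem 5.5 does not control the accumulation of these changes over repeated swaps.

The next two sections show that the energy barriers sought in these proofs need not exist.

## VI. A CRITERION FOR ERGODICITY

In this section $U$ is smooth on $\mathbb R^n$ and bounded below, and REMD uses the exact flow and the swap rule of Sec. II A. Define the drift, kick, rescaling and thermostat fields

$$D=p\cdot\nabla_q,\qquad K=-\nabla U\cdot\nabla_p,\qquad R=p\cdot\nabla_p,\qquad Z=\partial_\zeta .$$

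A subscript $i$ means that the field acts on replica $i$. The generator of $\Phi_t$ is

$$W=\sum_{i=1}^k\Big(D_i+K_i-\zeta_iR_i+Q^{-1}(|p_i|^2-nT_i)Z_i\Big). \tag{6}$$

We shall use the brackets

$$[W,Z_i]=R_i,\qquad [R,D]=D,\qquad [R,K]=-K,\qquad [R,|p|^2Z]=2|p|^2Z, \tag{7}$$

and the fact that $R$ commutes with $\zeta R$ and $Z$.

### A. Invariant functions

Let $f$ be bounded and measurable, and read $Yf=0$ in the sense of distributions. The smooth vector fields $Y$ with $Yf=0$ form a Lie algebra. Two further standard facts are proved in Appendix A.

* **(a)** If $Y$ is complete, then $Yf=0$ if and only if each time-$t$ map of $Y$ preserves $f$ almost everywhere.
* **(b)** Let $w$ be smooth, nonzero almost everywhere, and independent of the coordinate $y$. If $w\,\partial_yf=0$, then $\partial_yf=0$.

The following lemma lets us pass from a fixed swap interval to the whole flow. It is the argument of Pugh and Shub [14], applied to a flow that need not be ergodic.

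**Lemma 6.1:** *There is a countable set $\mathcal T$ such that, for $\tau\notin\mathcal T$, every $f\in L^2(\pi)$ with $f\circ\Phi_\tau=f$ satisfies $f\circ\Phi_t=f$ for all $t$.*

*Proof:* The operators $f\mapsto f\circ\Phi_t$ form a strongly continuous unitary group on the separable space $L^2(\pi)$. Call $\omega\in\mathbb R$ an eigenfrequency if some $g\neq0$ satisfies $g\circ\Phi_t=e^{\mathrm i\omega t}g$ for all $t$. Eigenfunctions with different frequencies are orthogonal, so there are only countably many eigenfrequencies. Let $\mathcal T$ be the countable set of $\tau>0$ with $e^{\mathrm i\omega\tau}=1$ for some eigenfrequency $\omega\ne0$.

If $f\circ\Phi_\tau=f$, the curve $t\mapsto f\circ\Phi_t$ is continuous and $\tau$-periodic. For $e^{\mathrm i\omega\tau}=1$, its Fourier coefficient

$$g_\omega=\frac1\tau\int_0^\tau e^{-\mathrm i\omega t}f\circ\Phi_t\,dt$$

satisfies $g_\omega\circ\Phi_t=e^{\mathrm i\omega t}g_\omega$. When $\tau\notin\mathcal T$, this forces $g_\omega=0$ for $\omega\neq0$, so the curve is constant. □

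### B. Ergodicity of Nosé–Hoover REMD

**Theorem 6.2:** *Let $U$ be smooth and bounded below, let $T_1\ne T_2$, and let $\tau\notin\mathcal T$. Then REMD with the exact Nosé–Hoover flow and the swap rule of Sec. II A is ergodic if and only if the following condition holds:*

> **(C)** *Every bounded measurable $h(q,p)$ with $Dh=Kh=Rh=0$ is constant almost everywhere.*

*Proof:* Suppose (C) fails for some $h$. Then $V_Th=0$ for every $T$, so by (a) each Nosé–Hoover flow preserves $h$. Choose $c$ such that neither $\{h>c\}$ nor its complement is null. The set where $h>c$ in every replica is absorbing, and its measure lies strictly between $0$ and $1$.

Now assume (C), and let $f$ be the indicator of an absorbing set. We show that $f$ is constant. Relations between functions below hold almost everywhere.

*Step 1: $f$ is invariant under the flow and the swaps.* A round started at $\mathbf x$ has positive probability of ending at $\Phi_\tau\mathbf x$, and also at each $\sigma_{ij}\Phi_\tau\mathbf x$. Hence

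$$f\le f\circ\Phi_\tau,\qquad f\le f\circ\sigma_{ij}\circ\Phi_\tau .$$

The first inequality is an equality because $\Phi_\tau$ preserves $\pi$. The second then gives $f\le f\circ\sigma_{ij}$, which is an equality because $\sigma_{ij}$ is an involution. By Lemma 6.1 and (a), $Wf=0$.

*Step 2: $f$ is annihilated by $Z_1,R_1,D_1,K_1$.* Let $\mathfrak g$ be the Lie algebra of smooth fields annihilating $f$. Since $f\circ\sigma_{12}=f$, it contains both $W$ and the field $W'$ obtained from Eq. (6) by interchanging $T_1$ and $T_2$. Now

$$W'-W=nQ^{-1}(T_1-T_2)(Z_1-Z_2).$$

Hence $\mathfrak g$ contains $Z_1-Z_2$, and also $[W,Z_1-Z_2]=R_1-R_2$.

Let $L=[R_1-R_2,\,\cdot\,]$, which maps $\mathfrak g$ to itself. By Eq. (7), $W$ is a sum of eigenvectors of $L$ with eigenvalues in $\{-2,-1,0,1,2\}$. The only term with eigenvalue $2$ is $Q^{-1}|p_1|^2Z_1$. Therefore

$$(L+2)(L+1)L(L-1)W=24\,Q^{-1}|p_1|^2Z_1\in\mathfrak g .$$

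By (b), $Z_1\in\mathfrak g$. It follows in turn that $\mathfrak g$ contains

$$[W,Z_1]=R_1,\qquad [R_1,W]-2Q^{-1}|p_1|^2Z_1=D_1-K_1,\qquad [R_1,D_1-K_1]=D_1+K_1 .$$

Thus it contains $D_1$ and $K_1$.

*Step 3: $f$ is constant.* Integrate $f$ against any test function of $(\zeta_1,x_2,\dots,x_k)$. The result is a bounded function of $(q_1,p_1)$ annihilated by $D$, $K$ and $R$, so it is constant by (C). Hence $f$ does not depend on $(q_1,p_1)$. Since $Z_1f=0$, it does not depend on $x_1$ at all. By swap invariance it depends on no $x_i$. □

The triviality of absorbing sets used only that the acceptance probabilities are positive. It therefore also holds if $\zeta$ is left out of the ratio in Eq. (3).

## VII. EXAMPLES

We keep the setting of Theorem 6.2: the exact flow, the swap rule of Sec. II A, and $T_1\ne T_2$. The exceptional set $\mathcal T$ may depend on $U$, $Q$ and the temperatures.

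### A. One degree of freedom

**Corollary 7.1:** *Let $n=1$, and let $U$ be smooth and bounded below, with normalizable Boltzmann measures. For every $Q>0$ and all but countably many $\tau$, Nosé–Hoover REMD is ergodic. So is Nosé–Poincaré REMD under the reset convention, in the variables $(q,p,\zeta)$.*

*Proof:* By (b), $Dh=p\,\partial_qh=0$ implies that $h$ depends only on $p$. Then $Kh=0$ reads $U'(q)h'(p)=0$. Normalizability implies that $U$ is not constant, so $h'=0$ and (C) holds. The last assertion follows from Sec. II B. □

The unbounded positive potential $U=1+q^2/2$, with two replicas, is the counterexample announced in the Introduction. From almost every initial state, each replica almost surely visits every nonempty open set. In particular it comes arbitrarily close to the energy minimum and attains arbitrarily high energies.

A single Nosé–Hoover oscillator is not ergodic when $Q$ is large, as Legoll, Luskin, and Moeckel proved [18]. In that case the swaps restore ergodicity.

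### B. Gaussian ensembles

**Corollary 7.2:** *Let $U=\frac12\sum_{a=1}^n\lambda_aq_a^2$ with all $\lambda_a>0$. If two of the $\lambda_a$ coincide, Nosé–Hoover REMD is not ergodic for any $\tau$. If they are distinct, it is ergodic for all but countably many $\tau$.*

*Proof:* A repeated eigenvalue gives a rotational symmetry, and Theorem 4.2 applies.

Suppose the $\lambda_a$ are distinct and $Dh=Kh=0$. The fields $D^{(m)}=\sum_a\lambda_a^mp_a\partial_{q_a}$ satisfy

$$D^{(0)}=D,\qquad [D,[D^{(m)},K]]=2D^{(m+1)},$$

so they all annihilate $h$. Inverting the Vandermonde matrix gives $p_a\partial_{q_a}h=0$ for each $a$, and hence $\partial_{q_a}h=0$ by (b). Finally, $[\partial_{q_a},K]=-\lambda_a\partial_{p_a}$ gives $\partial_{p_a}h=0$. Thus (C) holds. □

The condition of distinct frequencies appeared earlier for the stochastic thermostat of Ref. [12]. Among the test problems of CS, the isotropic bivariate normal falls under the first case of the corollary. The 50-dimensional normal with random covariance almost surely falls under the second.

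## VIII. DISCUSSION

Deterministic REMD is never irreducible, simply because it has only countably many trajectories from a given state. This alone does not prevent the time average of a fixed observable from converging correctly. In the setting of Theorem 6.2, such convergence fails only when some nonconstant function is preserved separately by drifts, kicks and momentum rescalings. The sign of a conserved linear or angular momentum is an example. Unboundedness of the potential plays no role in either failure.

Our ergodicity results give no rate of convergence, so they do not conflict with the poor finite-time sampling that CS observed. They do not cover numerical integrators, the exceptional swap intervals, or swap rules that rescale or leave behind the thermostat variable. We also make no general claim about a single Nosé–Hoover trajectory, which is the subject of CS Lemma 5.1.

## APPENDIX A: VECTOR FIELDS ACTING ON BOUNDED FUNCTIONS

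### 1. Proof of (a)

Let $\Psi_t$ be the flow of $Y$, and let $\varphi$ be a test function. The push-forward of $\varphi\,dx$ under $\Psi_t$ has a smooth, compactly supported density $\varphi_t$, which satisfies $\partial_t\varphi_t=-\operatorname{div}(\varphi_tY)$. Hence

$$\frac{d}{dt}\int(f\circ\Psi_t)\,\varphi\,dx=\frac d{dt}\int f\varphi_t\,dx=-\int f\operatorname{div}(\varphi_tY)\,dx=\langle Yf,\varphi_t\rangle .$$

If $Yf=0$, the first integral is constant in $t$ for every $\varphi$, so $f\circ\Psi_t=f$ almost everywhere. Conversely, if $f$ is invariant, setting $t=0$ gives $Yf=0$.

### 2. Proof of (b)

Write $z$ for the remaining coordinates. The field $w(z)\partial_y$ is complete. By (a) and Fubini's theorem,

$$f(y+tw(z),z)=f(y,z)$$

for almost every $(t,y,z)$. Since $w(z)\neq0$ almost everywhere, $f(\cdot,z)$ is essentially constant for almost every $z$. Thus $\partial_yf=0$.

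---

[1] Y. Sugita and Y. Okamoto, Chem. Phys. Lett. **314**, 141 (1999).

[2] C. J. Geyer, in *Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface* (1991), pp. 156–163.

[3] S. Nosé, J. Chem. Phys. **81**, 511 (1984).

[4] W. G. Hoover, Phys. Rev. A **31**, 1695 (1985).

[5] S. D. Bond, B. J. Leimkuhler, and B. B. Laird, J. Comput. Phys. **151**, 114 (1999).

[6] B. Cooke and S. C. Schmidler, J. Chem. Phys. **129**, 164112 (2008).

[7] K. Cho, J. D. Joannopoulos, and L. Kleinman, Phys. Rev. E **47**, 3145 (1993).

[8] F. Legoll, M. Luskin, and R. Moeckel, Nonlinearity **22**, 1673 (2009); arXiv:0812.3320, Theorem 3.1 and Eq. (25).

[9] I. Fukuda, K. Moritsugu, and Y. Fukunishi, Regul. Chaotic Dyn. **26**, 183 (2021).

[10] Y. Bakhtin and T. Hurth, Nonlinearity **25**, 2937 (2012).

[11] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, Ann. Inst. Henri Poincaré Probab. Stat. **51**, 1040 (2015).

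[12] B. Leimkuhler, E. Noorizadeh, and F. Theil, J. Stat. Phys. **135**, 261 (2009).

[13] D. P. Herzog, "Exponential relaxation of the Nosé-Hoover equation under Brownian heating," arXiv:1804.05153 (2018).

[14] C. Pugh and M. Shub, Compositio Math. **23**, 115 (1971).

[15] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability* (Springer, London, 1993).

[16] R. Douc, E. Moulines, P. Priouret, and P. Soulier, *Markov Chains* (Springer, Cham, 2018), Chap. 5.

[17] Y. Mori and Y. Okamoto, "Replica-exchange molecular dynamics simulations for various constant temperature algorithms," arXiv:1004.2057 (2010).

[18] F. Legoll, M. Luskin, and R. Moeckel, Arch. Ration. Mech. Anal. **184**, 449 (2007); arXiv:math/0511178.
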